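\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\oD}{\overline{\mathbf{D}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\title{Queue and server content in the stationary $BMAP/G^{(a,b)}_n/1$ queue:
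a one-cycle proof of the departure and arbitrary epoch formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch-service queues with a batch Markovian arrival process (BMAP) model links
that carry correlated traffic in groups. For the infinite-buffer queue with the
$(a,b)$ rule and batch-size-dependent service, Pradhan and Gupta found the
bivariate vector generating function of queue and server content at departure
epoch, in terms of $b$ boundary vectors, and a theorem that converts departure
epoch probabilities into arbitrary epoch probabilities. We give a short proof
of both results. Like them, we assume that the queue is in steady state. The
service times may be any positive random variables with finite means. The proof
follows one interval between departures and cuts it where service begins. It
needs no supplementary variable, Laplace transform or eigenvector. Each of the
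two original statements contains a misprint. We prove the corrected statements
and show by an example that the corrections are necessary.
\end{abstract}

\section{Introduction}

Packets in a communication network tend to arrive in correlated bursts and are
often transmitted in groups. The batch Markovian arrival process (BMAP) is a
standard model for such input, see Lucantoni \cite{Luc}. A standard model for
the server is the general bulk service $(a,b)$ rule of Neuts \cite{Neuts}. When
the service time depends on the size of the batch, one wants the joint
distribution of the number waiting and the number in service.

Banerjee et al.\ \cite{BGC} obtained this distribution for single Markovian
arrivals and a finite buffer. Pradhan and Gupta \cite{PG} treated the
infinite-buffer $BMAP/G^{(a,b)}_n/1$ queue. Their main results are a bivariate
vector generating function (VGF) at departure epoch \cite[eq.~(41)]{PG} and a
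relation between departure and arbitrary epochs \cite[Theorem~1]{PG}. They write
differential equations in the remaining service time and take Laplace
transforms. They then find the normalizing constant by l'H\^opital's rule, and
remove the transform variable by diagonalizing the matrix generating function of
the arrival process, whose eigenvalues are taken to be simple. Gupta et al.\
\cite{GKPBC} and Tamrakar and Banerjee \cite{TB} later used supplementary
variables for related models. We know of no other proof for the present model.

A shorter route to relations between epochs is rate conservation. It was applied
to BMAP queues by Takine and Takahashi \cite{TT} and, in the form ``rate in
equals rate out'', by Kim et al.\ \cite{KCL}; see also Boon et al.\ \cite{BBKM}.
In the present model it would give the recursions of \cite[Theorem~1]{PG}, with
the departure rate as an unknown constant. Those balance equations do not
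involve the service time distributions, so the constant and the VGF would each
need a further argument.

Our objective is to obtain the recursions, the constant and the VGF from a
single computation. We follow the queue from one departure to the next and
record its length at the moment service begins. Before that moment, and again
after it, the queue is just the arrival process, whose law is explicit. For the
queue in steady state, with positive service times of finite mean, this gives:
(i) the VGF at departure epoch, by one cancellation (Theorem~\ref{thm:dep});
(ii) the relation between the epochs, including its constant, by integrating a
matrix exponential (Theorem~\ref{thm:arb}); (iii) corrections to the order of a
matrix product and to a summation limit in \cite{PG}
(Remarks~\ref{rem:order} and~\ref{rem:limit}). We need neither service time
densities nor any condition on eigenvalues, and we use no result of \cite{PG}.

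The ingredients are classical. Neuts \cite{Neuts} and Lucantoni \cite{Luc} pass
from departures to arbitrary times by Markov renewal theory. Our
Lemma~\ref{lem:cycle} is the stationary form of that step, the Palm inversion
formula \cite[Chapter~1]{BB}, and we include its proof. The level at which the
queue first reaches a service threshold was used by Abolnikov et al.\
\cite{ADD} for compound Poisson input. Comparing service beginnings with service
completions is familiar from polling models, see \cite[Section~2]{BBKM}. The
contribution here is to show that these ideas suffice for both results of
\cite{PG}, with a few lines of algebra for each.

Section~\ref{sec:model} describes the model and Section~\ref{sec:gov} computes
one cycle. The departure and arbitrary epochs are treated in
Sections~\ref{sec:dep} and~\ref{sec:arb}. Section~\ref{sec:ex} gives two
examples and is followed by the conclusion.

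\section{Model description and preliminaries}\label{sec:model}

\begin{itemize}
\item \textbf{Arrival process:} The input is a BMAP with $m$ phases and
$m\times m$ rate matrices $\bD_k$, $k\ge0$. The matrix $\bD_k$ governs the
transitions that bring $k$ customers. The generator $\sum_k\bD_k$ is
irreducible, and the mean arrival rate $\lambda^*$ is positive and finite. Let
$\be$ be the column of ones, and put
\[
\bD(z)=\sum_{k\ge0}\bD_kz^k\quad(|z|\le1),\qquad
\oD_k=(-\bD_0)^{-1}\bD_k\quad(k\ge1).
\]
We use three basic properties of a BMAP \cite{Luc}. If it starts in phase $i$,
then the $(i,j)$ entry
\begin{itemize}
\item[(B1)] of $e^{\bD(z)t}$ is $\E[z^{N(t)};J(t)=j]$, where $N(t)$ counts the
customers arriving in $(0,t]$ and $J(t)$ is the phase;
\item[(B2)] of $(-\bD_0)^{-1}$ is the mean time spent in phase $j$ before the
first arrival;
\item[(B3)] of $\oD_k$ is the probability that the first arriving batch has size
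$k$ and leaves the phase at $j$.
\end{itemize}

\item \textbf{Service discipline:} There is one server and an unlimited waiting
room, and $1\le a\le b$ are fixed. A free server waits until the queue length
$k$ is at least $a$, and then takes $\min(k,b)$ customers into service.

\item \textbf{Service process:} Given that a batch has size $r$, its service
time is independent of the past and of the arrival process, and is distributed
as a random variable $T_r>0$ with mean $s_r<\infty$. We write
\[
\bA^{(r)}(z)=\sum_{k\ge0}\bA^{(r)}_kz^k=\E\,e^{\bD(z)T_r},\qquad a\le r\le b.
\]

\item \textbf{Steady state:} The stability condition is
$\rho=\lambda^*s_b/b<1$. As in \cite{PG}, we take the steady state as given.
Precisely, the queue runs for all $t\in\mathbb R$ and its law is invariant under
time shifts.
\end{itemize}

The following matrices describe the growth of the queue while the server waits.
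Let $\bQ_0=\bI$ and $\bQ_k=\sum_{j=0}^{k-1}\bQ_j\oD_{k-j}$. Thus $\bQ_k$ is the
sum of the products $\oD_{k_1}\cdots\oD_{k_h}$ over all sequences of batch sizes
with total $k$. By (B3), it gives the probability that the arrival count ever
equals $k$, jointly with the phase on reaching $k$. Put
\begin{equation}\label{eq:MC}
\bM_{n,j}=\bQ_{n-j}\quad(j\le n),\qquad
\bC_{k,n}=\sum_{j=n}^{a-1}\bM_{j,n}\oD_{k-j}\quad(0\le n<a\le k).
\end{equation}
These are the matrices of the same names in \cite{PG}. Splitting off the last
factor of each product in $\bM$, and the first factor in $\bC$, gives the
recursions that define them there.

\section{Governing equations of one cycle}\label{sec:gov}

The state at time $t$ is $Z(t)=(N_q(t),S(t),J(t))$, taken right-continuous, where
\begin{itemize}
\item $N_q(t)$ is the number of waiting customers,
\item $S(t)$ is the size of the batch in service, or $0$ if the server is idle,
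\item $J(t)$ is the phase of the arrival process.
\end{itemize}
Probability vectors are rows indexed by the phase. The arbitrary epoch vectors
$\bp(n,0)$, $0\le n<a$, and $\bpi(n,r)$, $n\ge0$, $a\le r\le b$, have entries
\[
p_i(n,0)=\Pb\{Z(0)=(n,0,i)\},\qquad \pi_i(n,r)=\Pb\{Z(0)=(n,r,i)\}.
\]

A departure has \emph{type} $(n,r,i)$ if the departing batch has size $r$, the
phase is $i$, and $n$ customers are waiting, counted before the next batch is
taken. Let $\nu$ be the mean number of departures per unit time. It is positive
because a departure eventually occurs from every state. It is finite by
comparison with a renewal process whose lifetime is the minimum of independent
copies of $T_a,\dots,T_b$. The departure epoch vectors $\bpi^+(n,r)$ are defined
by letting $\nu\pi_i^+(n,r)$ be the rate of departures of type $(n,r,i)$. We put
$\bpsi^+(n)=\sum_{r=a}^b\bpi^+(n,r)$.

\begin{remark}
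This setting includes that of \cite{PG}. There the joint density of $Z(t)$ and
the remaining service time is assumed to converge to a probability density. By
Scheff\'e's lemma the convergence holds in total variation, so the limit is a
stationary law of this Markov process. The vectors $\bpi^+(n,r)$ of \cite{PG}
are also the normalized departure rates.
\end{remark}

A \emph{cycle} is the path of the queue from one departure to the next, together
with the type of the latter. Let $\Pb^+$ and $\E^+$ refer to a cycle $\gamma$
that starts at time $0$ with a free server, and with queue length and phase
distributed according to $\bpsi^+$. Let $\sigma$ be its length, and put
$E^*=\E^+\sigma$.

\begin{lemma}\label{lem:cycle}
Under $\Pb^+$, the departure that ends the cycle has type $(n,r,i)$ with
probability $\pi^+_i(n,r)$. Moreover $E^*=1/\nu$, and for every state $x$,
\begin{equation}\label{eq:inv}
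E^*\,\Pb\{Z(0)=x\}=\E^+\int_0^\sigma\mathbf 1\{Z(t)=x\}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma_d$ be the cycle that begins at the departure epoch $d$, with time
measured from $d$. For measurable $F\ge0$,
\begin{equation}\label{eq:count}
\E\sum_dF(d,\gamma_d)=\nu\int_{\mathbb R}\E^+F(t,\gamma)\,dt .
\end{equation}
Indeed, the successive departures in any unit interval are stopping times. By
the strong Markov property we may therefore average $\gamma_d$ over the law of a
cycle started from the pair $(n,i)$ left at $d$. By stationarity, the departures
that leave $(n,i)$ have mean measure $\nu\psi^+_i(n)\,dt$. Summing over $(n,i)$
gives \eqref{eq:count}.

The probability of no departure in $(s-t,s]$ equals that of no departure in
$(0,t]$, and tends to $0$ as $t\to\infty$. So almost surely the cycles cover the
time axis, and each departure ends exactly one cycle.

Let $F(t,\gamma)$ be the indicator that $0<t+\sigma\le1$ and $\gamma$ ends with
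type $(n,r,i)$. The left side of \eqref{eq:count} is then $\nu\pi_i^+(n,r)$, and
the right side is $\nu\Pb^+\{\gamma\text{ ends with type }(n,r,i)\}$. Next let
$F(t,\gamma)$ be the indicator that $0\le-t<\sigma$ and $\gamma$ is in state $x$
at time $-t$. This gives
$\Pb\{Z(0)=x\}=\nu\E^+\int_0^\sigma\mathbf 1\{Z(t)=x\}\,dt$. Summing over $x$
yields $\nu E^*=1$.
\end{proof}

We now cut the cycle at the moment its service begins. Under $\Pb^+$, let
$\bu(n)$, $n<a$, be the vector of mean times spent idle with $n$ customers
waiting. Let $\bl(k)$, $k\ge a$, be the probability vector that service begins
with $k$ customers present, including those taken into service.

\begin{lemma}\label{lem:idle}
For $0\le n<a\le k$,
\begin{align}
\bu(n)&=\sum_{j=0}^n\bpsi^+(j)\bM_{n,j}(-\bD_0)^{-1},\label{eq:u}\\
\bl(k)&=\bpsi^+(k)+\sum_{i=0}^{a-1}\bu(i)\bD_{k-i}
       =\bpsi^+(k)+\sum_{j=0}^{a-1}\bpsi^+(j)\bC_{k,j}.\label{eq:l}
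\end{align}
\end{lemma}

\begin{proof}
While the server is idle the queue can only grow. It therefore enters a level
$n<a$ at most once, and does so with probability vector
$\sum_{j\le n}\bpsi^+(j)\bM_{n,j}$. It stays there until the next arrival, so
(B2) gives \eqref{eq:u}. Service begins at level $k$ if the cycle starts there,
or if a batch of size $k-i$ arrives at an idle level $i<a$. Hence, by (B3),
\[
\bl(k)=\bpsi^+(k)+\sum_{0\le j\le i<a}\bpsi^+(j)\bM_{i,j}\oD_{k-i}.
\]
Summing first over $j$, or first over $i$, gives the two forms of \eqref{eq:l}.
\end{proof}

The server takes $\min(k,b)$ customers. On the event that it takes $r$, the
queue that remains has the VGF
\begin{equation}\label{eq:B}
\bB_r(z)=\bl(r)\quad(a\le r<b),\qquad \bB_b(z)=\sum_{n\ge0}\bl(n+b)z^n .
\end{equation}

\begin{lemma}\label{lem:busy}
For $a\le r\le b$ and $|z|\le1$,
\begin{align}
\sum_{n\ge0}\bpi^+(n,r)z^n&=\bB_r(z)\bA^{(r)}(z),\label{eq:end}\\
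E^*\sum_{n\ge0}\bpi(n,r)z^n&=\bB_r(z)\;\E\int_0^{T_r}e^{\bD(z)t}\,dt .\label{eq:occ}
\end{align}
\end{lemma}

\begin{proof}
During a service the queue changes only through arrivals. By (B1), given the
service time $T_r$, its VGF after $t\le T_r$ units of service is
$\bB_r(z)e^{\bD(z)t}$. Evaluate this at $t=T_r$ for \eqref{eq:end}, and
integrate it over $[0,T_r)$ for \eqref{eq:occ}. Then average over $T_r$ and apply
Lemma~\ref{lem:cycle}. Sums and integrals may be interchanged because $|z|\le1$
and $s_r<\infty$.
\end{proof}

\section{Queue length and size of the departing batch}\label{sec:dep}

This section uses only \eqref{eq:l}, \eqref{eq:B} and \eqref{eq:end}. We first
derive the VGF and then read off the probability vectors.

\subsection{The bivariate VGF at departure epoch}

For $|z|\le1$ and $|y|\le1$ let
\[
\bPi^+(z,y)=\sum_{n\ge0}\sum_{r=a}^b\bpi^+(n,r)z^ny^r,\qquad
\bPsi^+(z)=\bPi^+(z,1)=\sum_{n\ge0}\bpsi^+(n)z^n .
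\]
We use the abbreviations
\[
\bH_r=y^rz^b\bA^{(r)}(z)+(y^b-y^r)\bA^{(r)}(z)\bA^{(b)}(z),\qquad
\bW_n(z)=\sum_{k>b}\bC_{k,n}z^k .
\]

\begin{theorem}\label{thm:dep}
For the steady-state queue of Section~\ref{sec:model} and all $|z|\le1$,
$|y|\le1$,
\begin{align}
\bPi^+(z,y)\big[z^b\bI-\bA^{(b)}(z)\big]
={}&\sum_{n=0}^{a-1}\bpsi^+(n)\Big\{\sum_{r=a}^b\bC_{r,n}\bH_r
      -y^b\big(z^n\bI-\bW_n(z)\big)\bA^{(b)}(z)\Big\}\nonumber\\
&+\sum_{n=a}^{b-1}\bpsi^+(n)\Big\{\bH_n-y^bz^n\bA^{(b)}(z)\Big\}.\label{eq:vgf}
\end{align}
Wherever $z^b\bI-\bA^{(b)}(z)$ is invertible, this expresses $\bPi^+(z,y)$ in
terms of $\bpsi^+(0),\dots,\bpsi^+(b-1)$.
\end{theorem}

\begin{proof}
We omit the argument $z$ from $\bA^{(r)}$ and $\bB_r$. By \eqref{eq:end},
$\bPi^+(z,y)=\sum_ry^r\bB_r\bA^{(r)}$ and $\bPsi^+(z)=\sum_r\bB_r\bA^{(r)}$.
Therefore
\[
\bPi^+(z,y)\big[z^b\bI-\bA^{(b)}\big]+y^b\bPsi^+(z)\bA^{(b)}
=\sum_{r=a}^b\bB_r\bH_r
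=\sum_{r=a}^b\bl(r)\bH_r+y^b\sum_{k>b}\bl(k)z^k\bA^{(b)},
\]
where the last step uses \eqref{eq:B} and $\bH_b=y^bz^b\bA^{(b)}$. Insert the
second form of \eqref{eq:l}. For each $k\ge b$, the term
$y^bz^k\bpsi^+(k)\bA^{(b)}$ occurs on both sides and cancels. What remains is
\eqref{eq:vgf}.
\end{proof}

\begin{remark}\label{rem:order}
Put $\tau_i(z)=\sum_{k\ge i}\oD_kz^k$. By \eqref{eq:MC}, with $i=b+1-j$,
\[
\bW_n(z)=\sum_{j=n}^{a-1}\bQ_{j-n}\,\tau_{b+1-j}(z)\,z^j
=\sum_{i=b-a+2}^{b+1-n}\bQ_{b+1-n-i}\,\tau_i(z)\,z^{b+1-i}.
\]
So \eqref{eq:vgf} is eq.~(41) of \cite{PG}, and its case $y=1$ is eq.~(40),
except that those equations have $\tau_i(z)$ to the left of $\bQ_{b+1-n-i}$.
These matrices need not commute. The order given here agrees with eq.~(39) of
\cite{PG}, and the reverse order fails in Example~1 below.
\end{remark}

\subsection{Extraction of the probability vectors}

The coefficients of $z^n$ in \eqref{eq:end} are
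\[
\bpi^+(n,r)=\bl(r)\bA_n^{(r)}\quad(a\le r<b),\qquad
\bpi^+(n,b)=\sum_{k=0}^n\bl(b+k)\bA^{(b)}_{n-k}.
\]
Together with \eqref{eq:l}, these give the joint distribution from the vectors
$\bpsi^+(n)$ by finite sums of nonnegative terms. The numerical determination of
the boundary vectors from the zeros of $\det[z^b\bI-\bA^{(b)}(z)]$ is a separate
task, described in \cite[Section~4.2]{PG}. We do not revisit it, and neither
theorem depends on it.

\section{Queue length and server content at arbitrary epoch}\label{sec:arb}

The relation between the two epochs comes from comparing \eqref{eq:occ} with
\eqref{eq:end}.

\begin{theorem}\label{thm:arb}
For the steady-state queue of Section~\ref{sec:model},
\begin{align}
\bp(n,0)&=\frac1{E^*}\sum_{j=0}^n\bpsi^+(j)\bM_{n,j}(-\bD_0)^{-1},
\qquad 0\le n\le a-1,\label{eq:t1}\\
\bpi(0,r)&=\Big[\frac{\bpi^+(0,r)-\bpsi^+(r)}{E^*}
-\sum_{i=0}^{a-1}\bp(i,0)\bD_{r-i}\Big]\bD_0^{-1},\qquad a\le r\le b,\label{eq:t2}
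\end{align}
and, for $n\ge1$,
\begin{align}
\bpi(n,r)&=\Big[\frac{\bpi^+(n,r)}{E^*}
-\sum_{i=1}^n\bpi(n-i,r)\bD_i\Big]\bD_0^{-1},\qquad a\le r\le b-1,\label{eq:t3}\\
\bpi(n,b)&=\Big[\frac{\bpi^+(n,b)-\bpsi^+(n+b)}{E^*}
-\sum_{i=1}^n\bpi(n-i,b)\bD_i
-\sum_{i=0}^{a-1}\bp(i,0)\bD_{n+b-i}\Big]\bD_0^{-1}.\label{eq:t4}
\end{align}
The constant is
\[
E^*=\omega+\sum_{n=0}^{a-1}\sum_{j=0}^n\bpsi^+(j)\bM_{n,j}(-\bD_0)^{-1}\be,
\]
where
\[
\omega=\sum_{n=0}^{a-1}\bpsi^+(n)\Big(\sum_{r=a}^bs_r\bC_{r,n}
+s_b\sum_{j=n}^{a-1}\bM_{j,n}\sum_{i\ge b+1-j}\oD_i\Big)\be
+\sum_{n\ge a}s_{\min(n,b)}\bpsi^+(n)\be .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:inv}, $E^*\bp(n,0)=\bu(n)$, so \eqref{eq:u} gives \eqref{eq:t1}.
The mean cycle length is the mean idle time plus the mean service time:
\[
E^*=\sum_{n<a}\bu(n)\be+\sum_{k\ge a}s_{\min(k,b)}\bl(k)\be .
\]
The last sum is $\omega$ by \eqref{eq:l} and \eqref{eq:MC}, so $E^*$ has the
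stated value.

Multiply \eqref{eq:occ} on the right by $\bD(z)$. Since
$\int_0^Te^{\bD(z)t}\bD(z)\,dt=e^{\bD(z)T}-\bI$, equation \eqref{eq:end} gives
\begin{equation}\label{eq:key}
E^*\Big(\sum_{n\ge0}\bpi(n,r)z^n\Big)\bD(z)=\sum_{n\ge0}\bpi^+(n,r)z^n-\bB_r(z).
\end{equation}
The coefficient of $z^n$ on the left is $E^*\sum_{i=0}^n\bpi(n-i,r)\bD_i$. By
\eqref{eq:B} and \eqref{eq:l}, the coefficient of $z^n$ in $\bB_r(z)$ is
\[
\bl(n+r)=\bpsi^+(n+r)+E^*\sum_{i=0}^{a-1}\bp(i,0)\bD_{n+r-i}
\]
if $n=0$ or $r=b$, and is zero otherwise. Equating coefficients in
\eqref{eq:key} and solving for $\bpi(n,r)$ gives \eqref{eq:t2}--\eqref{eq:t4}.
\end{proof}

\begin{remark}\label{rem:limit}
Theorem~\ref{thm:arb} is Theorem~1 of \cite{PG} with one correction. The last
sum in \eqref{eq:t4} is printed there as $\sum_{j=a}^b\bp(b-j,0)\bD_{n+j}$. This
runs over the levels $0,\dots,b-a$, whereas the idle levels are $0,\dots,a-1$.
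If $b\ge2a-1$, and $\bp(i,0)$ is read as zero for $i\ge a$, the two sums agree.
If $b<2a-1$, the printed sum omits terms, and Example~1 shows that they need not
vanish.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The proofs are now complete. The first example shows that both corrections are
needed, and the second is a check against the tables of \cite{PG}.

\paragraph{Example 1.}
Take $a=b=2$, exponential service with $s_2<2/3$, and
\[
\bD_0=\begin{pmatrix}-2&0\\0&-2\end{pmatrix},\qquad
\bD_1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
\bD_2=\begin{pmatrix}0&1\\0&1\end{pmatrix},
\]
with $\bD_k=\mathbf 0$ for $k\ge3$. Batches of sizes $1$ and $2$ arrive in
Poisson streams of rate $1$, and the phase records the size of the last batch.
Here $\lambda^*=3$ and $\rho<1$. A departure that leaves the queue empty can be
reached from every state, so $\bpsi^+(0)\be>0$. By \eqref{eq:t1},
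$\bp(1,0)\be>0$ as well.

For $n=1$, the last sum in \eqref{eq:t4} is $\bp(1,0)\bD_2\ne\mathbf 0$. The
printed sum is $\bp(0,0)\bD_3=\mathbf 0$, and so gives a wrong value for
$\bpi(1,2)$.

Next, $\bW_0(z)=z^3\oD_1\oD_2$, whereas the printed order gives
$z^3\oD_2\oD_1$. The matrix $\bW_1(z)$ is the same in both versions. We have
$\oD_2\oD_1-\oD_1\oD_2=\frac14\be\,(1,-1)$ and $(1,-1)\bD(z)=-2\,(1,-1)$. Hence
the printed numerator differs from the right side of \eqref{eq:vgf} by
\[
\tfrac14\,y^2z^3\,\big(\bpsi^+(0)\be\big)\,\E\big[e^{-2T_2}\big]\,(1,-1),
\]
which is nonzero when $yz\ne0$.

Neither misprint affects the two examples in \cite{PG}. Both have $b=2a-1$. In
the first, all the relevant $\tau_i(z)$ vanish. In the second,
$\bD_1=9\bD_5$, so the matrices $\oD_k$ commute.

\paragraph{Example 2.}
Let $\phi_r=\sum_n\bpi^+(n,r)\be$. Setting $z=1$ in Lemma~\ref{lem:busy} and
multiplying by $\be$ gives $\Pb\{S(0)=r\}=s_r\phi_r/E^*$. The second example of
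\cite{PG} has $a=4$, $b=7$ and deterministic service times $s_r=r/7$. The column
totals of its departure epoch table (Table~3) give
\[
(\phi_4,\phi_5,\phi_6,\phi_7)=(0.510076,\ 0.085428,\ 0.087473,\ 0.317023).
\]
The mean content of a busy server is therefore
\[
\frac{\sum_rr\,s_r\phi_r}{\sum_rs_r\phi_r}=\frac{28.980071}{5.211443}\approx5.56085,
\]
in agreement with the value $5.560853$ in its arbitrary epoch table (Table~4).

\section{Conclusion}

In the steady-state $BMAP/G^{(a,b)}_n/1$ queue, the departure epoch and
arbitrary epoch distributions both come from the vectors $\bl(k)$ at the start
of a service. The first is the value of $\bB_r(z)e^{\bD(z)t}$ at the end of the
service. The second, for a busy server, is its integral over the service divided
by the mean cycle length. The bivariate VGF follows by cancelling the terms with
$k\ge b$, and the three recursions for a busy server are the coefficients of the
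single identity \eqref{eq:key}. No density is used, so deterministic service
times are covered directly.

\begin{thebibliography}{99}

\bibitem{Luc} D.~M. Lucantoni, New results on the single server queue with a
batch Markovian arrival process, \emph{Stochastic Models} 7 (1991), 1--46.

\bibitem{Neuts} M.~F. Neuts, A general class of bulk queues with Poisson input,
\emph{Annals of Mathematical Statistics} 38 (1967), 759--770.

\bibitem{BGC} A.~Banerjee, U.~C. Gupta and S.~R. Chakravarthy, Analysis of a
finite-buffer bulk-service queue under Markovian arrival process with
batch-size-dependent service, \emph{Computers \& Operations Research} 60 (2015),
138--149.

\bibitem{PG} S.~Pradhan and U.~C. Gupta, Stationary queue and server content
distribution of a batch-size-dependent service queue with batch Markovian
arrival process: $BMAP/G^{(a,b)}_n/1$, arXiv:2001.03308 (2020). All numbering
and corrections above refer to the arXiv version.

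\bibitem{GKPBC} U.~C. Gupta, N.~Kumar, S.~Pradhan, F.~P. Barbhuiya and M.~L.
Chaudhry, Complete analysis of a discrete-time batch service queue with
batch-size-dependent service time under correlated arrival process:
D-$MAP/G_n^{(a,b)}/1$, \emph{RAIRO Operations Research} 55 (2021), 1231--1256.

\bibitem{TB} G.~K. Tamrakar and A.~Banerjee, On state dependent batch service
queue with single and multiple vacation under Markovian arrival process,
arXiv:2208.13043 (2022).

\bibitem{TT} T.~Takine and Y.~Takahashi, On the relationship between queue
lengths at a random instant and at a departure in the stationary queue with BMAP
arrivals, \emph{Stochastic Models} 14 (1998), 601--610.

\bibitem{KCL} N.~K. Kim, K.~C. Chae and H.~W. Lee, A note on the relationships
among the queue lengths at various epochs of a queue with BMAP arrivals (2003),
\url{https://koreascience.or.kr/article/JAKO200311921978945.page}.

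\bibitem{BBKM} M.~A.~A. Boon, O.~J. Boxma, O.~Kella and M.~Miyazawa,
Queue-length balance equations in multiclass multiserver queues and their
generalizations, arXiv:1705.00457 (2017).

\bibitem{BB} F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory},
2nd ed., Springer, 2003.

\bibitem{ADD} L.~Abolnikov, J.~H. Dshalalow and A.~M. Dukhovny, First passage
processes in queuing system $M^X/G^r/1$ with service delay discipline,
\emph{International Journal of Mathematics and Mathematical Sciences} 17 (1994),
571--586.

\end{thebibliography}

\end{document}
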